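# A SHORT PROOF OF MULTIOBJECTIVE FRACTIONAL DUALITY

Claude

*Autonomous unpublished manuscript*

Egudo's Weir type and Schaible type duality theorems, for differentiable multiobjective fractional programs with positive denominators, are proved together. Weak duality, under his sign and generalised convexity hypotheses, follows from one chain of inequalities. Strong duality, under a constraint qualification and weak duality, follows by minimising the length of one vector. No multiplier rule or theorem of the alternative is assumed.

## 1 INTRODUCTION AND PRELIMINARIES

Let $f_i, g_i$ $(i=1,\dots,p)$ and $h_j$ $(j=1,\dots,m)$ be differentiable real functions on $\mathbb R^n$, and put $r_i=f_i/g_i$. The primal program is

$$(FP):\qquad \text{Minimise } \big(r_1(x),\dots,r_p(x)\big)\quad\text{subject to}\quad x\in X=\{x: h(x)\le 0\}.$$

**Definition 1.** A point $x$ *dominates* a point $u$ if $r_i(x)\le r_i(u)$ for every $i$, with at least one inequality strict. A point of $X$ is *efficient* for (FP) if no point of $X$ dominates it. For a maximisation program the inequalities are reversed.

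In [15], Weir obtained a dual to (FP) by means of proper efficiency. Egudo [3] replaced proper efficiency by efficiency, and proved weak and strong duality for the two programs below.

**Weir type dual.**

$$(FD1):\qquad \text{Maximise } \big(r_1(u),\dots,r_p(u)\big)$$

over $(u,\tau,y)$, subject to

$$\sum_i\tau_i\nabla r_i(u)+\nabla y^th(u)=0,\tag{1}$$

$$y^th(u)\ge0,\qquad y\ge0,\qquad \tau\ge0,\qquad \sum_i\tau_i=1.\tag{2}$$

**Schaible type dual.**

$$(FD2):\qquad \text{Maximise } (\lambda_1,\dots,\lambda_p),\quad\text{where }\lambda_i=r_i(u),$$

over $(u,\tau,y)$, subject to (2) and

$$\sum_i\tau_i\nabla(f_i-\lambda_ig_i)(u)+\nabla y^th(u)=0.\tag{3}$$

As in [3], the denominators are assumed positive at all primal and dual feasible points. We write (FD) for either dual.

Later work has concentrated on other classes of functions. Mukherjee [12] used a parametric program, Khan and Hanson [9] transferred invexity from numerator and denominator to their ratio, and Liang, Huang and Pardalos [10] treated several duals under generalised convexity. Closest in method is the paper of Oliveira, Beato Moreno, Moretti and Salles Neto [13] on quadratic ratios. They sum an expansion of each ratio (their Theorem 3.1), quote a multiplier rule of Maeda, and pass from (1) to (3) by rescaling the multipliers (their Lemma 4.1).

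Here all six theorems and both corollaries of [3] are obtained from two arguments. The eight cases of weak duality in [3] become four ways of contradicting a single chain of inequalities, and the theorem on pseudoconvexity of ratios is not needed. Strong duality in [3] rests on two scalarisation lemmas, the Kuhn-Tucker theorem (hence Farkas' lemma), and a separate normalisation of multipliers for each dual. We instead minimise the norm of the left side of (1) or (3), which gives normalised multipliers directly.

The simplification lies in this arrangement, and the devices themselves are known. The functions $f_i-\lambda_ig_i$ are those of Jagannathan [7] and Dinkelbach [2], and the gradient identity below also appears in [13]. The vector of least norm is familiar from the geometric proof of Farkas' lemma (see Kager [8]) and from multiobjective steepest descent (see Fliege and Svaiter [4]). Its existence is shown by Carathéodory's classical reduction.

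To treat the duals together, fix a point $u$ at which all $g_i(u)>0$, and put

$$\lambda_i=r_i(u),\qquad \phi_i=c_i(f_i-\lambda_ig_i),\qquad c_i=\begin{cases}1/g_i(u)&\text{for (FD1),}\\ 1&\text{for (FD2).}\end{cases}$$

**LEMMA 1.** *For $x\in X$, the number $\phi_i(x)$ has the sign of $r_i(x)-r_i(u)$. Also $\phi_i(u)=0$ and $\nabla\phi_i(u)=c_ig_i(u)\nabla r_i(u)$. The constraint (1) or (3) of (FD) therefore reads*

$$\sum_i\tau_i\nabla\phi_i(u)+\nabla y^th(u)=0.\tag{4}$$

PROOF: On $X$ and near $u$ we have $\phi_i=c_ig_i\,(r_i-\lambda_i)$ with $c_ig_i>0$. The last factor vanishes at $u$, so the product rule gives the gradient. For (FD1), $c_ig_i(u)=1$. ■

## 2 WEIR AND SCHAIBLE TYPE WEAK DUALITY

Convexity enters only through the following first-order conditions. Each is a standard consequence of the usual definition of the same name [11, 14].

**Definition 2.** Let $F$ be differentiable and write $d=x-u$. Then $F$ is

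- *$\rho$-convex* if $F(x)-F(u)\ge d^t\nabla F(u)+\rho\|d\|^2$ for all $x,u$ (*convex* if $\rho=0$);
- *strictly convex at $u$* if $F(x)-F(u)>d^t\nabla F(u)$ for all $x\ne u$;
- *quasiconvex at $u$* if $F(x)\le F(u)$ implies $d^t\nabla F(u)\le0$;
- *strictly pseudoconvex at $u$* if $F(x)\le F(u)$ and $x\ne u$ imply $d^t\nabla F(u)<0$.

**THEOREM 1 (WEAK DUALITY).** *Let $x\in X$ and let $(u,\tau,y)$ be feasible for (FD). For each $i$ let $f_i(u)\ge0$, let $f_i$ be $\rho_i$-convex and let $-g_i$ be $\sigma_i$-convex. Put*

$$\Phi=\sum_i\tau_i\phi_i,\qquad \kappa=\sum_i\tau_ic_i(\rho_i+\lambda_i\sigma_i).$$

*Suppose either that $y^th$ is quasiconvex at $u$, and put $\gamma=0$, or that each $h_j$ is $\gamma_j$-convex, and put $\gamma=\sum_jy_j\gamma_j$. Then $x$ does not dominate $u$, provided that one of these conditions holds:*

- (a) *$\kappa+\gamma\ge0$ and every $\tau_i$ is positive;*
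- (b) *$\kappa=\gamma=0$ and $\Phi$ is strictly convex at $u$;*
- (c) *$\kappa=\gamma=0$, the dual is (FD1), and $\sum_i\tau_ir_i$ is strictly pseudoconvex at $u$;*
- (d) *$\kappa+\gamma>0$.*

PROOF: Suppose that $x$ dominates $u$, so that $d=x-u\neq0$. Since $y^th(x)\le0\le y^th(u)$, either assumption on $h$ gives $d^t\nabla y^th(u)\le-\gamma\|d\|^2$. By (4), $d^t\nabla\Phi(u)\ge\gamma\|d\|^2$. Hence

$$0\;\ge\;\Phi(x)\;\ge\;d^t\nabla\Phi(u)+\kappa\|d\|^2\;\ge\;(\kappa+\gamma)\|d\|^2\;\ge\;0.\tag{5}$$

The first inequality holds because every $\phi_i(x)\le0$, by Lemma 1. The second holds because $\Phi(u)=0$ and $\Phi$ is $\kappa$-convex, being the combination of the $f_i$ and $-g_i$ with non-negative weights $\tau_ic_i$ and $\tau_ic_i\lambda_i$.

So every member of (5) is zero. But under (a) the second member is negative, since some $\phi_i(x)<0$. Under (b) the second exceeds the third. Under (c) the third is negative, since $\sum_i\tau_ir_i$ is no larger at $x$ than at $u$ and has gradient $\nabla\Phi(u)$ at $u$. Under (d) the fourth is positive. ■

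**Remark 1.** The weak duality theorems of [3] are the following cases of Theorem 1.

| Result in [3] | Dual | $\rho_i,\sigma_i$ | Assumption on $h$ | Conditions above |
|---|---|---|---|---|
| Theorem 1 (a), (b) | (FD1) | zero | $y^th$ quasiconvex | (a), (c) |
| Theorem 3 (a), (b) | (FD2) | zero | $y^th$ quasiconvex | (a), (b) |
| Theorem 4 (a), (b) | (FD2) | any sign | $h_j$ is $\gamma_j$-convex | (a), (d) |
| Theorem 5 (a′), (b′) | (FD2) | any sign | $y^th$ quasiconvex | (a), (d) |

We say that *weak duality holds* if no $x\in X$ dominates the point $u$ of any feasible solution $(u,\tau,y)$ of (FD). This is so whenever Theorem 1 applies to every such pair.

**COROLLARY 1.** *If weak duality holds, $(u^0,\tau^0,y^0)$ is feasible for (FD) and $u^0\in X$, then $u^0$ and $(u^0,\tau^0,y^0)$ are efficient for their respective programs.*

PROOF: Apply weak duality first with $u=u^0$ and $x$ arbitrary, and then with $x=u^0$ and $(u,\tau,y)$ arbitrary. ■

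## 3 WEIR AND SCHAIBLE TYPE STRONG DUALITY

Let $x^0\in X$ and $J=\{j:h_j(x^0)=0\}$. In [3] a constraint qualification is imposed at $x^0$, for one index $k$, on the problem of minimising $r_k$ over

$$S_k=\{x\in X: r_i(x)\le r_i(x^0)\text{ for all }i\ne k\}.$$

The linearising cone of these constraints is

$$L_k=\{d:\ d^t\nabla r_i(x^0)\le0\text{ for }i\ne k,\quad d^t\nabla h_j(x^0)\le0\text{ for }j\in J\}.$$

For (FD2), Egudo writes the added constraints as $f_i-r_i(x^0)g_i\le0$. By Lemma 1 this changes neither $S_k$ nor $L_k$. He leaves the choice of qualification open, referring to [1, 11]. We use that of Guignard [6], which covers every such choice (see Remark 2).

**Definition 3.** Let $T_k$ be the set of limits of sequences $(x^s-x^0)/\theta_s$ with $x^s\in S_k$ and $\theta_s\downarrow0$. The *constraint qualification* holds for $S_k$ at $x^0$ if $L_k$ lies in the closed convex hull of $T_k$.

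**THEOREM 2 (STRONG DUALITY).** *Suppose that $x^0$ is efficient for (FP) and that the constraint qualification holds at $x^0$ for some $S_k$. Then (FD) has a feasible solution $(x^0,\tau^0,y^0)$. If weak duality holds, this solution is efficient for (FD).*

PROOF: Efficiency gives $r_k\ge r_k(x^0)$ on $S_k$. Taking difference quotients, $d^t\nabla r_k(x^0)\ge0$ on $T_k$, and hence on its closed convex hull. Thus

$$d^t\nabla r_k(x^0)\ge0\quad\text{for all }d\in L_k.\tag{6}$$

Form the $\phi_i$ with $u=x^0$, and let

$$K=\Big\{\sum_{j\in J}y_j\nabla h_j(x^0):y_j\ge0\Big\},\qquad C=\operatorname{conv}\{\nabla\phi_1(x^0),\dots,\nabla\phi_p(x^0)\}+K.$$

When a point of $K$ is written with as few positive coefficients as possible, the vectors used are linearly independent. Otherwise, adding a suitable multiple of a dependence among them would make one coefficient zero and keep the rest non-negative. So $K$ is a finite union of cones with independent generators, and is closed. The convex set $C$, being the sum of a compact set and a closed set, is closed too.

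Let $v$ be the point of $C$ of least norm. For $z\in C$, the derivative of $\|v+\theta(z-v)\|^2$ at $\theta=0$ is non-negative, that is, $v^tz\ge\|v\|^2$. The choices $z=\nabla\phi_i(x^0)$ and $z=v+\nabla h_j(x^0)$ give

$$v^t\nabla\phi_i(x^0)\ge\|v\|^2\quad(i=1,\dots,p),\qquad v^t\nabla h_j(x^0)\ge0\quad(j\in J).\tag{7}$$

Each $\nabla\phi_i(x^0)$ is a positive multiple of $\nabla r_i(x^0)$. Hence $-v\in L_k$, and (6) and (7) give

$$0\ge v^t\nabla\phi_k(x^0)\ge\|v\|^2.$$

So $0\in C$. The coefficients $\tau^0,y^0$ that express this, with $y_j^0=0$ for $j\notin J$, satisfy (2) and (4) at $u=x^0$. The last assertion follows from Corollary 1. ■

**Remark 2.** Theorem 2 gives Theorems 2 and 6 of [3], and Corollary 1 gives its Corollaries 1 and 2. Indeed, Gould and Tolle [5] showed that Guignard's condition holds at a point whenever every differentiable objective with a constrained local minimum there has Kuhn-Tucker multipliers. The comparison can also be made without their result. Our proof uses the qualification only to obtain (6). Any hypothesis that supplies the Kuhn-Tucker equation (18) or (38) of [3] also supplies (6), on taking the inner product of that equation with $d\in L_k$.

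**Remark 3.** For $p=1$, $g_1=1$, $f_1(x)=a^tx$, $h(x)=Bx$ and $x^0=0$, we have $L_1=T_1=X$. Theorem 2 then says that if $Bx\le0$ implies $a^tx\ge0$, then $a+B^ty=0$ for some $y\ge0$. This is Farkas' lemma, so every proof of strong duality must contain or quote an argument of at least that strength. Here it is the construction of $v$.
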